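# The Limits of Epistemic Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic splitting allows the world views of an epistemic logic program to be computed bottom-up, provided that the top mentions atoms of the bottom only inside subjective literals. Its authors left open whether stronger forms of splitting hold. We determine how far one can go using the signed predicate dependency graph of a finite program, with disjunctive heads recorded as negative edges. We add *feedback edges*, which run from constraints and odd cycles to the choices they restrict. A cut between bottom and top is *shielded* if no feedback from the top reaches a query answered from the bottom. Gelfond's semantics (G91) and its founded variant (C19) can be split at every shielded cut. Our main result is the matching lower bound. At any other cut, under any semantics satisfying supra-ASP and epistemic splitting, two programs over the graph have the same bottom world views and the same simplified top, but different world views. We also characterise, for G91 and for C19, the graphs that guarantee at most one world view. All these conditions can be checked in polynomial time. The counterexamples may use several atoms per predicate; with one atom per predicate, the uniqueness question becomes coNP-hard.

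## 1 Introduction

Epistemic specifications (Gelfond 1991) let a rule ask whether a literal holds in all stable models of the program that contains it. This self-reference has led to many competing semantics (see Fandinno et al. 2022). To compare them, Cabalar, Fandinno and Fariñas del Cerro (2021) proposed *epistemic splitting*: when the top of a program consults the bottom only through subjective literals, the bottom can be solved first. They proved this property for Gelfond's semantics, G91, and Fandinno (2019) proved it for the founded semantics C19 (Cabalar et al. 2019). Together with agreement with answer set programming (ASP) on ordinary programs, it implies that a finite *epistemically stratified* program has at most one world view.

The syntactic condition was deliberately cautious, and stronger notions were left for future work. One objective reference from top to bottom is enough to violate it, so it does not even cover the splitting theorem of Lifschitz and Turner (1994). Watson (2000) allows such references under G91, but requires a semantic *safety* condition that prevents the top from eliminating belief sets of the bottom. He observes that checking it may be as hard as finding the world views. Later work has argued that epistemic splitting is too demanding (Shen and Eiter 2020), has reformulated it top-down (Costantini and Formisano 2023), and has used cycles to bound the number of world views under another semantics (Costantini 2019). To our knowledge, no necessary and sufficient graph condition was known for splitting or for uniqueness.

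In this paper we give such conditions for finite programs and their signed predicate dependency graphs. We identify a class of cuts, called *shielded*, at which both G91 and C19 can be split. It contains the cuts of Cabalar et al., those of Lifschitz and Turner for ordinary programs, and cuts whose top does eliminate belief sets. We then construct counterexamples for *every* other cut of *every* graph. They apply to all semantics satisfying supra-ASP and epistemic splitting, and to any way of computing the result from the bottom world views and the simplified tops. The same construction gives the exact limit of the uniqueness theorem, which differs for G91 and C19.

Our notion of optimality follows Papadimitriou and Yannakakis (1997), who characterised the ordinary programs whose structure guarantees a fixpoint. Feedback edges adapt two ideas from other fields. Influence travels backwards from a constraint as it does from evidence in d-separation (Geiger et al. 1990). It passes through a choice only between opposite polarities, as in resolution-path dependencies for quantified Boolean formulas (Van Gelder 2011; Slivovsky and Szeider 2012).

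Section 2 presents an example and Section 3 recalls the background. Section 4 defines shielded splitting, and Section 5 proves that it holds and is optimal. Section 6 deals with stratification. We finish with an application to conformant planning and some conclusions.

## 2 Motivation

**Example 1.** A device is either working or faulty. We inspect it unless it is known to work, and repair it if an inspection is certain and it is faulty:

$$
\begin{aligned}
&ok \vee \mathit{faulty} &&(1)\\
&\mathit{inspect} \leftarrow \mathit{not}\ \mathbf K\, ok &&(2)\\
&\mathit{repair} \leftarrow \mathit{faulty},\ \mathbf K\, \mathit{inspect} &&(3)
\end{aligned}
$$

Rules (1)–(2) have the world view $[\{ok,\mathit{inspect}\},\{\mathit{faulty},\mathit{inspect}\}]$. Rule (3) should simply add $\mathit{repair}$ to the second belief set, and under G91 it does. However, epistemic splitting cannot separate (3) from (1)–(2), because $\mathit{faulty}$ is used objectively. The program is not epistemically stratified either.

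There is a reason for caution, already noted by Watson (2000). Suppose that the top also contains

$$\bot\leftarrow \mathit{faulty}. \tag{4}$$

Bottom-up evaluation now returns $[\{ok,\mathit{inspect}\}]$, whereas the actual world view is $[\{ok\}]$. The constraint has removed the belief set that falsified $\mathbf K\,ok$. Suppose instead that the top contains

$$\bot\leftarrow ok. \tag{5}$$

This also removes a belief set, so Watson's safety fails. Yet bottom-up evaluation correctly returns $[\{\mathit{faulty},\mathit{inspect},\mathit{repair}\}]$, since the belief set that falsifies $\mathbf K\,ok$ survives.

Thus a constraint is harmful when it pushes a choice in a direction that changes a query already answered. The push may also be relayed: a restricted choice can restrict a second choice through another constraint, and so on. We will see that the dependency graph has no other obstacle to reveal.

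## 3 Background of ASP and Epistemic Specifications

All programs in this paper are finite and ground. An *objective literal* is $\top$, $\bot$ or $\mathit{not}^w a$, where $a$ is an atom and $w\in\{0,1,2\}$ counts default negations. A *subjective literal* is $\mathbf K\,l$ or $\mathit{not}\,\mathbf K\,l$ with $l=\mathit{not}^w a$. We read $\mathbf M\,l$ as $\mathit{not}\,\mathbf K\,\mathit{not}\,l$, reducing three negations to one. Strong negation is represented by extra atoms and explicit constraints.

A *rule* has a disjunction of atoms as its head and a conjunction of literals as its body. It is a *constraint* if the head is empty. A program $\Gamma$ is *objective* if it has no subjective literals, and $\mathrm{SM}[\Gamma]$ is then its set of stable models.

We use the *splitting theorem* (Lifschitz and Turner 1994) in the form given by Cabalar et al. (2021). Let $\Gamma=\Gamma_b\cup\Gamma_t$ be objective, where $Z$ contains all atoms of $\Gamma_b$ and no head atom of $\Gamma_t$. Then $I\in\mathrm{SM}[\Gamma]$ iff $I\cap Z\in \mathrm{SM}[\Gamma_b]$ and $I\setminus Z$ is a stable model of $\Gamma_t$ with the atoms of $Z$ replaced by their values in $I$.

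A *view* is a non-empty set $W$ of interpretations. It satisfies $\mathbf K\,l$ if all its members satisfy $l$. The reduct $\Pi^W$ replaces each subjective literal of $\Pi$ by its value in $W$. A view $W$ is a *G91-world view* of $\Pi$ if $W=\mathrm{SM}[\Pi^W]$.

**Definition 1 (Witness).** Let $\mathbb S$ be a non-empty set of pairs $\langle X,I\rangle$ with $I\in W$ and $\emptyset\ne X\subseteq I$, and let $Y$ be the union of their first components. A rule with a head atom in $X$ *justifies* $\langle X,I\rangle$ if:

1. its body is true in $W$ and $I$;
2. no atom of $X$ is one of its body literals;
3. all its head atoms that belong to $I$ belong to $X$;
4. no $\mathbf K\,a$ with $a\in Y$ is one of its body literals.

We call $\mathbb S$ a *witness* for $\Pi$ and $W$ if no rule of $\Pi$ justifies any of its pairs. ∎

The *C19-world views* are the G91-world views that are *founded*, that is, have no witness (Cabalar et al. 2019). The original definition only asks that $X\cap I\neq\emptyset$. Replacing each $X$ by $X\cap I$ makes no difference, because a true body mentions positively only atoms of $I$, and under a positive $\mathbf K$ only atoms common to all members of $W$.

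**Observation 1.** If $I\in\mathrm{SM}[\Pi^W]$ and $\emptyset\neq X\subseteq I$, some rule of $\Pi$ with a head atom in $X$ satisfies conditions 1–3. Otherwise, $I\setminus X$ would contradict the minimality of $I$. ∎

A *semantics* $\mathcal S$ assigns to each program a set $\mathcal S(\Pi)$ of views over its atoms. It satisfies *supra-ASP* if, for objective $\Gamma$, the only world view is $\mathrm{SM}[\Gamma]$ when this set is non-empty, and there is none otherwise.

It satisfies *epistemic splitting* if the following holds whenever $\Pi$ is partitioned into $B$ and $T$, all atoms of $B$ lie in a set $Z$, and atoms of $Z$ occur in $T$ only inside subjective literals. The world views of $\Pi$ are exactly the views

$$W_b\sqcup W_t=\{I\cup J\mid I\in W_b,\ J\in W_t\},$$

where $W_b\in\mathcal S(B)$, and $W_t$ is a world view of $T$ after its subjective literals over $Z$ are replaced by their values in $W_b$. Both G91 and C19 have these two properties.

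Finally, $\Pi$ is *epistemically stratified* if its atoms can be assigned levels as follows. In each rule, the head atoms and the objective body atoms share one level, which exceeds the levels of the atoms in its subjective literals.

## 4 Shielded splitting

Each atom has a *predicate* and each constraint has a *name*. Any grouping of atoms into predicates, and of constraints into names, may be used. Every predicate has an unlimited supply of atoms. A rule is *at* $p$ if $p$ is its name or the predicate of one of its head atoms. The *form* of a literal is the literal with its atom left blank.

**Definition 2 (Dependency graph).** A *dependency graph* $G$ is a finite graph on predicates and names. Each edge starts at a predicate and is labelled by a form, and it is *objective* or *subjective* accordingly. An objective edge labelled $\mathit{not}^w$ has *weight* $w$. A program is *over* $G$ if:

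- whenever a rule at $p$ has a body literal with an atom of $q$, there is an edge from $q$ to $p$ labelled by its form;
- whenever two distinct atoms of one head have predicates $p$ and $q$, there are edges of weight 1 between $p$ and $q$ in both directions. ∎

A *component* is a strongly connected component of the objective edges. A predicate is a *generator* if it lies on a closed objective walk of positive weight. It is *odd* if it lies on one of odd weight. Both properties are shared by all predicates of a component.

To track polarities, we give each node $p$ two *copies*, $p^+$ and $p^-$. An atom of $p$ *agrees* with $p^+$ when it is true, and with $p^-$ when it is false. The *source* of a subjective literal with an atom of $q$, and of the corresponding edge, is $q^+$ if $\mathbf K$ is followed by exactly one negation, and $q^-$ otherwise. The value of the literal in $W$ is thus determined by whether its atom agrees with the source in some member of $W$.

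The *tests* are the copies $c^-$ of names and both copies of every odd predicate.

**Definition 3 (Feedback graph).** The graph $G^*$ has the copies as nodes, and three kinds of edges:

- each objective edge from $q$ to $p$ of weight $w$ gives *objective edges* from $q^\varepsilon$ to $p^{(-1)^w\varepsilon}$, for both signs $\varepsilon$;
- each subjective edge into $p$ gives *subjective edges* from its source to $p^+$ and to $p^-$;
- there is a *feedback edge* from a test $t$ to $g^\varepsilon$ whenever $g$ is a generator and a possibly empty objective walk leads from $g^{-\varepsilon}$ to $t$. ∎

The last clause says that, if the value $-\varepsilon$ of a choice helps to pass a test, then the test may forbid the value $\varepsilon$. Clearly, $G^*$ can be built in polynomial time.

**Definition 4 (Shielded cut).** A *cut* of $G$ is a pair $\langle U,V\rangle$, where $U$ is a set of nodes that no edge of $G$ enters from outside, and $V$ is a set of copies of predicates in $U$. A subjective edge of $G$ is *early* if it ends in $U$ or its source is in $V$. The cut is *shielded* if no source of an early edge is reachable in $G^*$ from a copy of a node outside $U$. ∎

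For a program over $G$, the *bottom* $B$ consists of the rules at nodes of $U$, and the *top* $T$ of the other rules. The set $V$ specifies which queries of the top are answered from the bottom. We write $T_V^W$ for $T$ with every subjective literal whose source is in $V$ replaced by its value in $W$.

In Example 1, take $U=\{ok,\mathit{faulty},\mathit{inspect}\}$ and $V=\{\mathit{inspect}^-\}$. The early sources are $ok^-$ and $\mathit{inspect}^-$. Constraint (4) has feedback edges to $\mathit{faulty}^+$ and $ok^-$, so the cut is not shielded. Constraint (5) has feedback edges to $ok^+$ and $\mathit{faulty}^-$, from which no early source is reachable, so the cut is shielded.

Since the top may now read individual belief sets, we pass these on as a program. Let $P(W)$ contain $a\leftarrow\mathit{not}\,\mathit{not}\,a$ for each $a\in\bigcup W$, and a constraint excluding each subset of $\bigcup W$ that is not in $W$. Then $\mathrm{SM}[P(W)]=W$. This device plays the role of Watson's multi-views.

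**Property 1 (Shielded splitting).** A semantics $\mathcal S$ *splits at* a cut of $G$ if every program $\Pi$ over $G$ satisfies

$$\mathcal S(\Pi)=\bigcup_{W_b\in\mathcal S(B)}\mathcal S\big(P(W_b)\cup T_V^{W_b}\big).$$

It satisfies *shielded splitting* if it splits at all shielded cuts of all graphs. ∎

An objective program needs no subjective edges, so all cuts of its graph are shielded. The epistemic splitting property is also covered.

**Proposition 1.** *Supra-ASP and shielded splitting imply epistemic splitting.*

*Proof.* Given $B$, $T$ and $Z$ as in Section 3, give each atom its own predicate and each constraint its own name, and take the least graph for the program. Let $U$ consist of $Z$ and the names in $B$, and let $V$ contain all copies of predicates in $Z$. No objective edge leaves $U$, so no feedback edge enters its copies, and the cut is shielded.

The programs $P(W_b)$ and $T_V^{W_b}$ share no atoms. Hence we can split their union again, this time with $T_V^{W_b}$ as the bottom. This leaves the programs $P(W_t)\cup P(W_b)$ for $W_t\in\mathcal S(T_V^{W_b})$. By supra-ASP, each has the single world view $W_b\sqcup W_t$. ∎

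## 5 The limit of splitting

### 5.1 Shielded splitting in G91 and C19

For a set $\Lambda$ of copies, write $I\succeq_\Lambda J$ if every atom that agrees with a member of $\Lambda$ in $J$ also agrees with that member in $I$.

**Observation 2.** Let $L$ be an objective body literal of a rule at $p$. Suppose that the edge it gives into $p^\varepsilon$ starts in $\Lambda$, and that $I\succeq_\Lambda J$. If $\varepsilon=+$ and $L$ holds in $J$, then it holds in $I$. If $\varepsilon=-$ and $L$ holds in $I$, then it holds in $J$. ∎

The next lemma transfers stable models from one program to another.

**Lemma 1.** *Let $\Gamma$ and $\Gamma'$ be objective programs over $G$, with $\mathrm{SM}[\Gamma]\ne\emptyset$. Suppose that no objective or feedback edge enters $\Lambda$ from outside, and that the two programs have the same rules at every node with a copy in $\Lambda$. Then, for each $J\in\mathrm{SM}[\Gamma']$, there is $I\in\mathrm{SM}[\Gamma]$ with $I\succeq_\Lambda J$.*

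*Proof.* Put $J_1=J$ and $\Lambda_1=\Lambda$. Choose $J_2\in\mathrm{SM}[\Gamma]$, and let $\Lambda_2$ contain the copies with a possibly empty objective walk to a test outside $\Lambda$. Both sets are closed under objective predecessors, and every test belongs to one of them. Since no feedback edge enters $\Lambda$,

$$\text{no generator } g \text{ has } g^\varepsilon\in\Lambda_1 \text{ and } g^{-\varepsilon}\in\Lambda_2. \tag{6}$$

For a component $C$, let $I_C$ be the part of $I$ with predicates in $C$. Let $\Gamma_C[I]$ be the rules of $\Gamma$ at $C$, with the literals over other components evaluated in $I$. By the splitting theorem, $I\in\mathrm{SM}[\Gamma]$ iff $I_C\in\mathrm{SM}[\Gamma_C[I]]$ for every $C$. If $\Lambda_i$ contains a copy of one node of $C$, it contains a copy of each, and so $(J_i)_C\in\mathrm{SM}[\Gamma_C[J_i]]$.

We define the sets $I_C$ in topological order, maintaining $I\succeq_{\Lambda_i}J_i$ for $i=1,2$ on the components already treated. There are four cases.

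*(a) $C$ is a name $c$.* Some $\Lambda_i$ contains $c^-$. The bodies at $c$ are false in $J_i$, and hence in $I$ by Observation 2.

*(b) $C$ consists of predicates that are not generators.* Then $\Gamma_C[I]$ is definite, and we let $I_C$ be its least model. If $\Lambda_i$ contains the positive copies of $C$, every rule of $\Gamma_C[J_i]$ without a false constant is also in $\Gamma_C[I]$. Hence $I_C\supseteq(J_i)_C$. For negative copies the inclusions are reversed.

*(c) $C$ consists of generators, and some $\Lambda_i$ contains both copies of one of them.* This includes all odd components, as their two copies are tests and reach each other. The set $\Lambda_i$ then contains all copies of $C$, so $\Gamma_C[I]=\Gamma_C[J_i]$ by Observation 2. By (6), the other set contains no copy of $C$. We put $I_C=(J_i)_C$.

*(d) $C$ is any other component of generators.* As $C$ is not odd, its copies form two mirror-image sets, each strongly connected by objective edges. By (6) and the failure of (c), one of them avoids $\Lambda_1\cup\Lambda_2$. Call the other one $\Sigma$, and give each atom of $C$ the sign that its predicate has in $\Sigma$. An objective edge inside $C$ joins equal signs exactly when its weight is even.

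Distinct atoms in a head therefore have opposite signs and lie on no common positive cycle. So we may *shift* the disjunctions, replacing each rule by one rule per head atom, with the other head atoms negated in the body. This preserves stable models (Ben-Eliyahu and Dechter 1994); double negations are harmless, since they can first be evaluated in the candidate model.

We now use the standard monotonicity argument for signed programs (see Turner 1994). Let $\Phi_I(X)$ be the least model of the reduct of the shifted $\Gamma_C[I]$ with respect to $X$. Its fixpoints are the stable models. Order sets of atoms of $C$ by $\succeq_\Sigma$. Raising $X$ retains more rules whose head has sign $+$, and fewer whose head has sign $-$. Positive body atoms have the sign of the head, so these two groups of rules do not interact in the reduct. Thus $\Phi_I$ is monotone, and we let $I_C$ be its greatest fixpoint.

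If $\Sigma\subseteq\Lambda_i$, the same reasoning and Observation 2 give

$$\Phi_I((J_i)_C)\ \succeq_\Sigma\ \Phi_{J_i}((J_i)_C)=(J_i)_C.$$

By the Knaster–Tarski theorem, $I_C\succeq_\Sigma(J_i)_C$. ∎

**Theorem 1.** *G91 and C19 satisfy shielded splitting.*

*Proof.* Fix a shielded cut. Let $Z$ be the set of atoms with predicates in $U$, and let $\Lambda$ be the set of copies unreachable from the copies of nodes outside $U$. No edge enters $\Lambda$, it contains only copies of nodes in $U$, and it contains all early sources.

Let $\Gamma$ be an objective program over $G$ that has a stable model, and let $\Gamma_b$ be its bottom. Every stable model of $\Gamma$ restricts to one of $\Gamma_b$. Conversely, by Lemma 1, each $J\in\mathrm{SM}[\Gamma_b]$ has some $I\in\mathrm{SM}[\Gamma]$ with $I\succeq_\Lambda J$. Hence

$$\mathrm{SM}[\Gamma]\text{ and }\mathrm{SM}[\Gamma_b]\text{ agree on all subjective literals with source in }\Lambda. \tag{7}$$

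*G91.* Write $E$ for $P(W_b)\cup T_V^{W_b}$. Suppose that $W=\mathrm{SM}[\Pi^W]$ is a world view, and put $W_b=\mathrm{SM}[B^W]$. Applying (7) to $\Pi^W$ gives $B^{W_b}=B^W$ and $T_V^{W_b}=T_V^W$. So $W_b$ is a world view of $B$, and $E^W=P(W_b)\cup T^W$. By the splitting theorem, $\mathrm{SM}[E^W]=\mathrm{SM}[\Pi^W]=W$.

Conversely, let $W_b$ and $W$ be world views of $B$ and $E$. The program $\Gamma=B^{W_b}\cup(T_V^{W_b})^W$ is over $G$, and $\mathrm{SM}[\Gamma]=\mathrm{SM}[E^W]=W$. By (7), $\Gamma=\Pi^W$. Thus $W$ is a world view of $\Pi$, and again $W_b=\mathrm{SM}[B^W]$.

*C19.* With $W$, $W_b$ and $E$ related as above, we must show that $W$ is founded for $\Pi$ iff $W_b$ is founded for $B$ and $W$ is founded for $E$. Put $W'=\{I\cap Z\mid I\in W\}$, a subset of $W_b$. Call a witness *upper* if its set $Y$ avoids $Z$.

If a witness for $\Pi$ and $W$ is not upper, intersect its pairs with $Z$ and discard those whose first component becomes empty. The result is a witness for $B$ and $W'$. Conversely, a witness for $B$ and $W'$ lifts to $\Pi$ and $W$ by extending each interpretation, since $T$ has no head atom in $Z$. Therefore $W$ is unfounded for $\Pi$ iff there is a witness for $B$ and $W'$, or an upper witness for $T$ and $W$.

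The same argument applies to $E$. By Observation 1, there is no witness for $P(W_b)$ and $W'$. Moreover, $T$ and $T_V^{W_b}$ have the same upper witnesses: the replaced literals keep their values, and condition 4 does not concern them. It remains to prove that $B$ has a witness with $W'$ iff it has one with $W_b$.

These two views agree on the subjective literals of $B$, so a witness with $W'$ is also one with $W_b$. For the converse, take a witness $\mathbb S$ with $W_b$, with union $Y$. Let $N$ be the set of atoms whose predicate has its negative copy in $\Lambda$. For each $\langle X,J\rangle\in\mathbb S$, choose $I\in W'$ with $I\succeq_\Lambda J$, and put $X'=X\cap I\cap N$. Let $\mathbb S'$ collect the pairs $\langle X',I\rangle$ with $X'\neq\emptyset$, and let $Y'$ be its union.

If $\mathbf K\,a$ is a true body literal of $B$, then $a$ belongs to $N$ and to every member of $W'$. So, for such atoms, $a\in Y$ implies $a\in Y'$. At least one of them is in $Y$, for otherwise Observation 1 would justify a pair of $\mathbb S$. Thus $\mathbb S'$ is non-empty.

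Suppose that a rule justifies $\langle X',I\rangle$, and let $b\in X'$ be one of its head atoms. The predicate of $b$ has its negative copy in $\Lambda$. We check the four conditions for $\langle X,J\rangle$.

1. The body is true in $W_b$ and $J$, by Observation 2.
2. The positive body atoms lie in $I\cap N$ and outside $X'$, hence outside $X$.
3. Any head atom other than $b$ has the positive copy of its predicate in $\Lambda$. If it is in $J$, it is therefore in $I$, and so in $X'\subseteq X$.
4. If $\mathbf K\,a$ is a body literal, then $a\notin Y'$, hence $a\notin Y$.

This contradicts the choice of $\mathbb S$. So $\mathbb S'$ is a witness. ∎

### 5.2 Counterexamples for every other cut

We now show that every walk of objective and feedback edges can carry information. In the next lemma, $\top$ is identified with $+$ and $\bot$ with $-$.

**Lemma 2.** *Let $v_0,\dots,v_n$, with $n\ge0$, be a walk of objective and feedback edges in $G^*$ that ends in a copy of a predicate. Let $L$ be a truth constant, or a subjective literal that $G$ allows in rules at the node of $v_0$. There is a non-disjunctive program $\Omega(L)$ over $G$, built from one occurrence of $L$ and fresh atoms, including an atom $x_n$, such that for each $b\in\{\top,\bot\}$:*

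- *$\Omega(b)$ has a stable model;*
- *$x_n$ agrees with $v_n$ in some stable model of $\Omega(b)$ iff $b$ is the sign of $v_0$.*

*Proof.* For the moment, treat names as if they were predicates. We use three devices.

*Copying.* To copy $x$ along an objective edge of weight $w$, add $y\leftarrow\mathit{not}^w x$, where $y$ is a fresh atom of the target. Repeating this along an objective walk of $G^*$ gives an atom that agrees with the end of the walk iff $x$ agrees with its start.

*Choosing.* A generator lies on a closed objective walk of positive even weight, obtained by going round twice if necessary. Copy a fresh atom along this walk, and identify the last atom with the first. The resulting cycle of rules contains a negation and has even weight. It has exactly two stable models, one for each value of the first atom.

*Banning.* Given a test $t$ and two atoms $x,y$ of its node, we forbid that both disagree with $t$, and impose no other restriction.

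- If $t=c^-$, then $x$ and $y$ will be defined by single rules $x\leftarrow L_1$ and $y\leftarrow L_2$, and used nowhere else. Replace these rules by the constraint $\bot\leftarrow L_1,L_2$, named $c$.
- If $t$ is a copy of an odd predicate, build a cycle of rules as for choosing, but along a closed walk of odd weight. Let $w$ be the weight of its first edge. Copying along the same walk yields complements of $x$ and $y$ with the same predicate. So we can add to the first rule two literals of the form $\mathit{not}^w$ that are true exactly when $x$ and $y$, respectively, disagree with $t$. If both are true, the odd cycle has no stable model. Otherwise its first rule is blocked, and it has exactly one.

We now introduce an atom $x_i$ for each $v_i$, starting with the rule $x_0\leftarrow L$. For an objective step, obtain $x_i$ by copying $x_{i-1}$. For a feedback step from $v_{i-1}=t$ to $v_i=g^\varepsilon$, obtain $x_i$ by choosing. Then copy $x_i$ along an objective walk from $g^{-\varepsilon}$ to $t$, ending in an atom $y$, and apply the ban for $t$ to $x_{i-1}$ and $y$. A name can occur among the $v_i$ only as a test followed by a feedback edge, so the bans eliminate all the provisional atoms of names.

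Call $x_i$ *good* if it agrees with $v_i$. In an objective step, $x_i$ is good iff $x_{i-1}$ is. In a feedback step, $y$ disagrees with $t$ iff $x_i$ is good, so the ban says that $x_i$ may be good only if $x_{i-1}$ is. By the splitting theorem, the stable models correspond to the values of the chosen atoms that respect these implications.

If $b$ is the sign of $v_0$, then $x_0$ is good, and there is a stable model in which all $x_i$ are good. Otherwise, there is a stable model, and no $x_i$ is good in it or in any other. ∎

**Theorem 2.** *Let $\mathcal S$ satisfy supra-ASP and epistemic splitting, and let $\langle U,V\rangle$ be a cut of $G$ that is not shielded. There are two non-disjunctive programs over $G$ that have the same set*

$$\{\langle W_b,\,T_V^{W_b}\rangle\mid W_b\in\mathcal S(B)\} \tag{8}$$

*but different $\mathcal S$-world views.*

*Proof.* Take a shortest walk $v_0,\dots,v_n$ from a copy of a node outside $U$ to the source of an early edge $e$. Early sources are copies of nodes in $U$, so $n\ge1$. By minimality, $v_1,\dots,v_n$ are copies of nodes in $U$. The walk has no subjective edge, since such an edge would be early and its source would be reached sooner. Its first edge enters the copies of $U$, and must therefore be a feedback edge.

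Let $O=\Omega(b)$, where $b$ is opposite to the sign of $v_0$. Then $O$ has stable models, and $x_n$ is good in none of them. Its bottom $O_b$ contains all the choices and all the bans except the first. So $O_b$ has a stable model in which $x_1,\dots,x_n$ are good.

Let $L$ be the subjective literal with the form of $e$ and the atom $x_n$. We have shown that $L$ has different values in $\mathrm{SM}[O]$ and $\mathrm{SM}[O_b]$. Let $p$ be the end of $e$. If $p$ is a predicate, let $r$ be $z\leftarrow L$ for a fresh atom $z$ of $p$. If it is a name, let $r$ be $\bot\leftarrow L$, with that name. Let $r'$ be $r$ with $L$ replaced by its value in $\mathrm{SM}[O_b]$. The two programs are

$$\Pi=O\cup\{r\}\qquad\text{and}\qquad\Pi'=O\cup\{r'\}.$$

Epistemic splitting and supra-ASP evaluate $r$ in $\mathrm{SM}[O]$. Thus the bodies of $r$ and $r'$ receive opposite values. Either the world views of $\Pi$ and $\Pi'$ differ on $z$, or exactly one of the programs has a world view.

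It remains to compare the sets (8). If $p\in U$, the two tops are identical. The bottoms are $O_b\cup\{r\}$ and $O_b\cup\{r'\}$, and they have the same world views by epistemic splitting and supra-ASP. If $p\notin U$, the source of $e$ is in $V$. Both bottoms are then $O_b$, and simplifying the top turns $r$ into $r'$. ∎

The counterexamples may leave some edges of $G$ unused. This is immaterial: for each such edge we can add a rule on fresh atoms with $\bot$ in its body. We can now state the exact limit.

**Main Theorem.** *For any cut of any dependency graph $G$, the following are equivalent:*

1. *the cut is shielded;*
2. *G91 splits at the cut;*
3. *C19 splits at the cut;*
4. *for some semantics satisfying supra-ASP and epistemic splitting, the world views of finite programs over $G$ are a function of the set (8).*

*Proof.* Theorem 1 shows that 1 implies 2 and 3. Each of these implies 4, since G91 and C19 have the two properties. Theorem 2 shows that 4 implies 1. ∎

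## 6 The limit of stratification

An edge of $G^*$ is *plain* if it is objective of weight 0, or comes from a subjective edge with the form of $\mathbf K\,a$. In particular, feedback edges are not plain.

**Theorem 3.** *Let $G$ be a dependency graph.*

1. *Every program over $G$ has at most one G91-world view iff no closed walk of $G^*$ contains a subjective edge.*
2. *Every program over $G$ has at most one C19-world view iff every closed walk of $G^*$ that contains a subjective edge consists of plain edges.*

*When the respective condition fails, there are non-disjunctive programs over $G$ with $O(k)$ rules and $2^k$ world views, for every $k\ge 1$.*

*Proof. Sufficiency.* Let $W$ and $W'$ be world views of $\Pi$. We treat the strongly connected components $S$ of $G^*$ in topological order, and show that $W$ and $W'$ agree on the subjective literals of $\Pi$ with source in $S$. This gives $\Pi^W=\Pi^{W'}$, and hence $W=W'$.

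Let $\Lambda$ contain the copies outside $S$ that reach $S$. No edge enters $\Lambda$ or $\Lambda\cup S$ from outside. By induction, the views agree on the literals of $\Pi$ with source in $\Lambda$.

Suppose first that no subjective edge lies inside $S$. Then $\Pi^W$ and $\Pi^{W'}$ have the same rules at every node with a copy in $\Lambda\cup S$. Applying Lemma 1 to this set, in both directions, gives the required agreement.

The remaining case arises only in part 2, and then all edges inside $S$ are plain. Every member of $S$ reaches the source of a plain subjective edge through edges of weight 0. So $S$ consists of negative copies of predicates. Let $A$ be the set of their atoms. A rule with a head atom in $A$ is not disjunctive, since otherwise $S$ would contain edges of weight 1.

Put $D=A\cap\bigcap W$ and $D'=A\cap\bigcap W'$. It suffices to prove $D=D'$. By symmetry, suppose for a contradiction that $D\not\subseteq D'$. For each $J\in W'$, Lemma 1 gives $I\in W$ with $I\succeq_\Lambda J$. Put $X=A\cap(I\setminus J)$, and collect the pairs $\langle X,I\rangle$ with $X\neq\emptyset$. Their union $Y$ contains $D\setminus D'$, so there is at least one pair.

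Suppose that a rule with head $b\in X$ justifies $\langle X,I\rangle$. Each of its non-constant body literals gives an edge into $S$, and is true in $W'$ and $J$:

- If the edge starts in $\Lambda$, use Observation 2 or the induction hypothesis.
- If it starts in $S$ and the literal is an atom $a$, then $a\in(A\cap I)\setminus X\subseteq J$.
- If it starts in $S$ and the literal is $\mathbf K\,a$, then $a\in D\setminus Y\subseteq D'$.

Thus $b\in J$, contradicting $b\in X$. The pairs therefore form a witness, which is impossible because $W$ is founded.

*Necessity.* Take a closed walk that violates the condition, and traverse it twice. Let $e_1,\dots,e_{2m}$ be its subjective edges, with indices taken cyclically. Apply Lemma 2 to the segment from the end of $e_i$ to the source of $e_{i+1}$, obtaining $\Omega_i(L_i)$ on its own fresh atoms. Here $L_i$ has the form of $e_i$, and its atom is the last atom $x_n$ of the preceding segment. Let $\Pi$ be the union of these programs.

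If we replace each $L_i$ by a truth value $\beta_i$, the programs become independent and all have stable models. By Lemma 2, the value of $L_{i+1}$ in the resulting set of stable models is $\beta_i\oplus\delta_i$. The constant $\delta_i$ depends only on the segment and on $e_{i+1}$, so $\delta_{i+m}=\delta_i$. The G91-world views correspond to the solutions of

$$\beta_{i+1}=\beta_i\oplus\delta_i\qquad(i=1,\dots,2m).$$

Since the $\delta_i$ sum to zero modulo 2, there are exactly two solutions.

For part 2, the walk has an edge that is not plain, and we show that both world views are founded. This is the usual tightness argument (Fages 1994; see also Fandinno 2019). Say that $a$ *feeds* $b$ if $a$ or $\mathbf K\,a$ is a body literal of a rule with head $b$. A cycle of this relation would have to be a choosing cycle, a banning cycle, or a cycle following the entire walk. The first two kinds contain a negation, and the last is broken at the edge that is not plain. So the relation is acyclic.

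Given a witness, choose $b\in Y$ that is fed by no atom of $Y$, and a pair $\langle X,I\rangle$ with $b\in X$. Observation 1, applied to $\{b\}$, gives a rule with head $b$ and a true body. This rule justifies the pair, a contradiction.

Finally, by epistemic splitting, $k$ copies of $\Pi$ on disjoint atoms have $2^k$ world views. ∎

The two conditions differ already for the graph of $a\leftarrow\mathbf K\,a$. Under C19, positive recursion through $\mathbf K$ is harmless as long as it shares no closed walk with negation, disjunction or feedback.

Supra-ASP and epistemic splitting force all semantics to agree on finite epistemically stratified programs (Fandinno 2019). Shielded splitting extends this agreement.

**Corollary 1.** *A semantics satisfying supra-ASP and shielded splitting coincides with G91 on all programs over graphs that meet the condition in Theorem 3(1).*

*Proof.* We use induction on the number of occurrences of subjective literals. If there are none, apply supra-ASP. Otherwise, delete from $G$ the subjective edges that $\Pi$ does not use. By the condition, some source $s$ of a remaining subjective edge is unreachable from the ends of all subjective edges of $G^*$.

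Let $U$ contain the nodes with a copy that reaches $s$. No subjective edge ends in $U$, and $\langle U,\{s\}\rangle$ is a shielded cut with an objective bottom $B$. If $\mathrm{SM}[B]=\emptyset$, neither semantics gives a world view. Otherwise, under both semantics, splitting shows that $\Pi$ has the same world views as $B\cup T_{\{s\}}^{\mathrm{SM}[B]}$. This program has fewer subjective literals. ∎

The new property is strictly stronger than the old one.

**Counterexample 1.** Let $\mathcal S_0$ be C19 on epistemically stratified programs, and let it give no world views to other programs. A program divided as in Section 3 is stratified iff its bottom and its simplified top are: place the levels of the top above those of the bottom. Hence $\mathcal S_0$ satisfies epistemic splitting, as well as supra-ASP and foundedness. However, it gives no world view to rules (1)–(3), whose graph meets the condition in Theorem 3(1). By Corollary 1, it violates shielded splitting. ∎

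Our conditions remain sufficient when each atom is made a predicate of its own. The necessity proofs, however, use several atoms per predicate. For uniqueness, no polynomial-time condition can be exact without this freedom, unless P = NP.

**Proposition 2.** *Under both G91 and C19, it is coNP-hard to decide, given $G$, whether all programs over $G$ with one atom per predicate have at most one world view.*

*Proof.* Given a digraph $H$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune et al. 1980). Form $G$ by giving weight 0 to the edges of $H$ and adding the edges of the rules $s_1\leftarrow\mathit{not}\,\mathbf K\,t_2$ and $s_2\leftarrow\mathit{not}\,\mathbf K\,t_1$. If the paths exist, these two rules and copying rules along the paths have two world views. Both are founded, by Observation 1.

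Conversely, all reducts of programs over $G$ are definite. So two distinct world views have the form $[I_1]$ and $[I_2]$. Trace back the derivation of an atom of $I_1\setminus I_2$. At each step, either a positive body atom lies in $I_1\setminus I_2$, or a subjective literal holds in $[I_1]$ but not in $[I_2]$. The atom is therefore reached by a path inside $I_1\setminus I_2$ from some $s_i$ with $t_{3-i}\in I_2\setminus I_1$. The same holds with $I_1$ and $I_2$ exchanged.

Consequently, each of the two differences contains one of the $t_i$, say $t_1\in I_1\setminus I_2$ and $t_2\in I_2\setminus I_1$. Tracing back these atoms gives the two disjoint paths. ∎

## 7 Applying Shielded Splitting to Conformant Planning

Cabalar et al. (2021) generate candidate plans with rules such as

$$\mathit{toggle}(L)\leftarrow\mathit{not}\ \mathbf K\ \mathit{not}\ \mathit{toggle}(L).$$

To separate these from the description of the domain, they have to replace the occurrences of $\mathit{toggle}(L)$ in the other bodies by $\mathbf K\,\mathit{toggle}(L)$.

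Theorem 1 makes this rewriting unnecessary. Let $U$ contain the action predicates, defined only by rules of the above kind, and let $V$ contain all their copies. The loops on these predicates are subjective, so they are not generators. No feedback edge enters their copies, and the cut is shielded whatever the top contains. Under G91 and C19, plans can thus be generated first, even if the domain uses actions objectively in its effects and constraints.

## 8 Conclusions

We have found the strongest bottom-up splitting property that can be read from the signed predicate dependency graph of a finite program. G91 and C19 both have it, and no semantics satisfying supra-ASP and epistemic splitting admits one more cut. The uniqueness theorem has a similar exact form. Table 1 collects the results.

| Guarantee for all finite programs over $G$ | Sufficient condition of Cabalar et al. | Necessary and sufficient condition |
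|---|---|---|
| Splitting, in G91 or C19 | No objective reference from top to bottom | The cut is shielded |
| At most one G91-world view | Epistemic stratification | No closed walk of $G^*$ has a subjective edge |
| At most one C19-world view | Epistemic stratification | All closed walks with a subjective edge are plain |

*Table 1. Earlier conditions and their exact limits.*

Optimality is relative to the information in the graph. Semantic conditions, including Watson's safety, can accept individual programs whose cuts are not shielded. Also, we record disjunction as negation, so a head with three atoms, or with two atoms of one predicate, makes its component odd. A graph that recorded disjunction separately could admit further cuts. We leave the exact conditions for such graphs open.
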